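# Surprise-Bag Inventory Routing: Exact Price-Dependent Ratios Without a Forecast, and Gains from Early Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer divides perishable inventory between uncertain regular demand and discounted, noncancellable surprise bags. Feng, Lee, Lyu, and Zheng proved that the optimal competitive ratio is $1/(2+\kappa)$, where $\kappa\in[0,1]$ is the waste cost divided by the per-unit bag reward. They assume a known demand distribution and that each product at least breaks even in the regular channel alone. Keeping the break-even assumption, we strengthen their theorem in two ways.

First, we determine the optimal ratio $\Gamma(\rho,\kappa)$ when regular prices are at most $\rho$ times the per-unit bag reward. It exceeds $1/(2+\kappa)$ for every finite $\rho>1$. A policy with no demand information attains it, even under arbitrary restrictions on the contents of each bag.

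Second, for one-unit bags and a known distribution, we parameterize instances by a bound $\eta$ on each product's normalized mean sale time. For nonnegative composition coefficients and $\eta\ge(1+\kappa)/3$, the optimal ratio is $(1+\kappa-\kappa\eta)/(1+\kappa+\eta)$. For signed coefficients and $\eta\ge1/2$, we guarantee $\min\{1/(1+\eta+\kappa\eta^2),(3-\kappa)/4\}$. Both bounds exceed $1/(2+\kappa)$ when $\eta<1$, with no upper bound on prices.

## 1. Introduction

A surprise bag lets a store sell food that might otherwise be thrown away. The store must promise the bag before it knows what will be left, so each promise may displace a full-price sale.

Feng, Lee, Lyu, and Zheng (henceforth FLLZ) model this tradeoff with many products, arbitrarily correlated demand, waste costs, and linear constraints on the expected product mix. Their Theorem 1 shows that, if every product breaks even in the regular channel, an LP-based reservation earns a $1/(2+\kappa)$ fraction of the clairvoyant profit. They also show that no online policy has a better guarantee in terms of $\kappa$ alone. To our knowledge, this is the best available bound for the model.

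Their hard instances are extreme in two respects: the regular price tends to infinity, and all demand arrives in the final period. Their policy also needs the demand distribution and does not handle requirements on individual bags. They list both limitations as directions for further work. We therefore ask:

*How much can a retailer guarantee when prices are finite or some demand arrives early, and how much must it know about demand to do so?*

### 1.1. Our Contributions

All competitive ratios below are under the break-even condition of FLLZ (Assumption 1).

**Demand-free reservation policy.** Suppose regular prices are at most $\rho$ times the per-unit bag reward. Theorem 1 shows that the optimal competitive ratio is

$$
\Gamma(\rho,\kappa)=
\begin{cases}
\dfrac{1+2\sqrt\rho-\kappa}{(1+\sqrt\rho)^2}, & \rho-1\le(1+\kappa)\sqrt\rho,\\[3mm]
\dfrac{\rho+\kappa}{(2+\kappa)\rho-1}, & \rho-1>(1+\kappa)\sqrt\rho.
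\end{cases}\tag{1}
$$

This tends to $(3-\kappa)/4$ as $\rho\downarrow1$, and approaches $1/(2+\kappa)$ only as $\rho\to\infty$. At the prices of FLLZ's cafeteria study ($\rho=5$, $\kappa=1/2$), the guarantee rises from $0.4$ to $11/23\approx0.478$.

Our policy uses no distribution, samples, or demand observations, whereas the matching impossibility result holds for policies that know the distribution. The policy also allows multi-unit bags and any rule about which products may share a bag. Thus neither missing demand information nor per-bag requirements lowers the worst-case ratio.

The policy solves a concave program that rewards bag volume and penalizes reserving too large a share of any product. Hedging by convex regularization follows work on two-stage and multi-stage matching [Feng, Niazadeh, and Saberi, 2022; Feng and Niazadeh, 2022]. At $\kappa=0$, the second branch of (1) is the single-resource, two-fare ratio of Ball and Queyranne [2009].

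**Staggered reservation policy.** Our second policy, for one-unit bags and a known distribution, withdraws units from regular sale at different dates. Its guarantee depends on a *lateness* bound $\eta\in(0,1]$, and every instance satisfies this bound with $\eta=1$. Define

$$
\gamma_+(\eta,\kappa)=\frac{1+\kappa-\kappa\eta}{1+\kappa+\eta},
\qquad
\gamma_\pm(\eta,\kappa)=\frac1{1+\eta+\kappa\eta^2}.\tag{2}
$$

Both equal $1/(2+\kappa)$ at $\eta=1$. Theorem 2 gives the following results.

| Composition coefficients | Guarantee | Best possible when |
|---|---|---|
| Nonnegative, or no constraints | $\min\{\gamma_+,(3-\kappa)/4\}$ | $\eta\ge(1+\kappa)/3$ or $\kappa=1$ |
| Signed, with $\eta\ge1/2$ | $\min\{\gamma_\pm,(3-\kappa)/4\}$ | $\kappa=0$; among immediate-assignment policies, whenever $\gamma_\pm\le(3-\kappa)/4$ |

Demand that is i.i.d. or exchangeable across $T$ periods satisfies the bound with $\eta=(T+1)/(2T)$. As $T$ grows, the guarantee then rises from $1/2$ to $2/3$ at $\kappa=0$, and from $1/3$ to $1/2$ at $\kappa=1$.

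Section EC.1 discusses other related work.

## 2. Preliminaries

We use the model of FLLZ, enlarged to allow hard composition constraints.

There are $N$ products and $T$ periods. Product $i$ has $q_i\ge1$ units, regular price $r_i$, and display cap $X_i$. The integer demands $d_{i,t}\ge0$ have an arbitrary joint distribution. In period $t$, the retailer displays $x_{i,t}\le X_i$ units from its remaining stock and offers $y_t\le Y$ bags, all of which sell. It then observes demand and sells $\min\{d_{i,t},x_{i,t}\}$ regular units. All quantities and caps are integers.

A bag holds $m$ units and earns $s$ per unit. A discarded unit costs $w$, where $r_i>s\ge w\ge0$ and $s>0$. We scale money so that $s=1$, and write

$$
\kappa=w,\qquad \sigma=1+\kappa,\qquad R_i=r_i+\kappa>\sigma.
$$

At the horizon, the retailer fills the bags with $z_i$ unsold units of each product $i$, where $\sum_i z_i=m\sum_t y_t$. Two kinds of constraints apply.

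- **Hard constraints.** Surely, $z\in\mathcal Z$. Here $\mathcal Z$ is any set of integer vectors $0\le z\le q$ with $\sum_i z_i/m\in\{0,\dots,TY\}$, subject only to $0\in\mathcal Z$. For example, $\mathcal Z$ may consist of the allocations that can be packed into admissible bags.
- **Soft constraints.** For each row $j\in[L]$, we require $\sum_i a_{i,j}\mathbb E[z_i]\le b_j$, where $a_{i,j}\in\mathbb R$ and $b_j\ge0$.

The *base model*, which is the setting of FLLZ's Theorem 1, has $m=1$ and the largest possible $\mathcal Z$.

An online policy may randomize, and it makes its period-$t$ decisions before seeing period-$t$ demand. It uses *immediate assignment* if it fixes each bag's contents when the bag is offered. An offline policy sees all demand in advance.

If $S_i$ is the total regular sales of product $i$, the expected profit of a policy $\Pi$ is

$$
V(\Pi)=\sum_i\big(R_i\mathbb E[S_i]+\sigma\mathbb E[z_i]-\kappa q_i\big).\tag{3}
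$$

Let $\mathrm{OPT}$ be its maximum over feasible offline policies. A policy is $\gamma$-competitive on a class of instances if $V(\Pi)\ge\gamma\,\mathrm{OPT}$ throughout that class.

The regular-only policy RO offers no bags and displays as much as possible. Its cumulative sales through period $t$ are

$$
\chi_{i,t}=\min\Big\{q_i,\sum_{\tau\le t}\min\{d_{i,\tau},X_i\}\Big\}.
$$

Put $\chi_i=\chi_{i,T}$, $p_i=\mathbb E[\chi_i]/q_i$, and $g_i=R_ip_i$. Product $i$ contributes $q_i(g_i-\kappa)$ to $V(\mathrm{RO})$.

**Assumption 1 (Productwise profitability; FLLZ).** *For every product $i$, $g_i\ge\kappa$.*

The expected shares of inventory sent to bags lie in the polytope

$$
\mathcal P=\Big\{v\in[0,1]^N:\ (q_iv_i)_i\in\operatorname{conv}\mathcal Z,\ \ \sum_i a_{i,j}q_iv_i\le b_j\ \ \forall j\Big\}.
$$

Since $0\in\mathcal P$, we have $c\mathcal P\subseteq\mathcal P$ for $c\in[0,1]$. The next bound is a product-level form of FLLZ's ex-ante relaxation.

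**Lemma 1 (Offline bound).** *There is $v^*\in\mathcal P$ such that*

$$
\mathrm{OPT}\le\sum_i q_i\big(R_i\min\{p_i,1-v_i^*\}+\sigma v_i^*-\kappa\big).
$$

*Proof.* Set $v_i^*=\mathbb E[z_i]/q_i$ under an optimal offline policy. Feasibility gives $v^*\in\mathcal P$. On every path, $S_i\le\chi_i$ and $S_i\le q_i-z_i$. Take expectations and apply (3). □

## 3. Demand-Free Reservation Policy

Fix $\rho>1$ with $r_i\le\rho$ for all $i$. In this section, write

$$
R=\rho+\kappa,\qquad \gamma=\Gamma(\rho,\kappa),\qquad \ell=1-\gamma.
$$

We call the two branches of (1) the *low-price* and *high-price* regimes.

### 3.1. Planning the Reservation

Define

$$
(c,v_0)=
\begin{cases}
\Big(1,\ \dfrac{\sqrt\rho}{1+\sqrt\rho}\Big) & \text{in the low-price regime},\\[3mm]
\Big(\ell+\dfrac{\sigma}{\rho-1},\ \dfrac{\rho-1}{R}\Big) & \text{in the high-price regime}.
\end{cases}
$$

The planning problem is

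$$
\max_{v\in\mathcal P}\ \sum_i q_i\Phi(v_i),
\qquad
\Phi(v)=\gamma\sigma v-\frac{R}{2c}\big((cv-\ell)^+\big)^2.\tag{CP}
$$

The function $\Phi$ is concave and differentiable, with $\Phi'(v)=\gamma\sigma-R(cv-\ell)^+$. Nothing in (CP) depends on demand. The constants are chosen for the following identity, proved in Section EC.2.

**Lemma 2 (Square identity).** *For every real $v$,*

$$
G(v):=(c-\gamma)\sigma v-\ell\kappa-R(1-v)(cv-\ell)=cR(v-v_0)^2.
$$

*Moreover, $0<\gamma<1$ and $\gamma\sigma\le c\le1$.*

### 3.2. Implementing the Reservation Plan

**Algorithm 1: Demand-free reservation (DF).**

1. Find an optimal solution $v$ of (CP).
2. Draw $z\in\mathcal Z$ with $\mathbb E[z_i]=cq_iv_i$ for all $i$. Set these units aside before period 1.
3. Offer $\sum_i z_i/m$ bags over the horizon, at most $Y$ per period. Display all other stock up to the caps.

**Lemma 3.** *DF is feasible, and*

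$$
V(\mathrm{DF})\ge\sum_i q_i\big(g_i(1-cv_i)+\sigma cv_i-\kappa\big).\tag{4}
$$

*Proof.* Since $cv\in\mathcal P$, the lottery in Step 2 exists and satisfies the soft constraints. Every outcome lies in $\mathcal Z$ and needs at most $TY$ bags. Regular sales are

$$
S_i=\min\{\chi_i,q_i-z_i\}\ge\chi_i(1-z_i/q_i).
$$

As $z$ is independent of demand, taking expectations gives (4). □

In the base model, $\operatorname{conv}\mathcal Z=\{0\le z\le q:\sum_i z_i\le TY\}$. Then (CP) is a convex quadratic program with $O(N)$ variables, and Step 2 is the dependent rounding of Gandhi et al. [2006]. For general $\mathcal Z$, planning requires optimization over $\operatorname{conv}\mathcal Z$, and we make no running-time claim.

### 3.3. Competitive Performance

**Theorem 1 (Optimal price-dependent ratio).** *Fix $\rho>1$, $\kappa\in[0,1]$, and $m\ge1$, and let $\gamma=\Gamma(\rho,\kappa)$.*

*(a) On every instance with $\max_i r_i\le\rho$, under any hard and soft constraints from Section 2,*

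$$
V(\mathrm{DF})\ge\gamma\,\mathrm{OPT}-(1-\gamma)\sum_i q_i(\kappa-g_i)^+.
$$

*In particular, DF is $\gamma$-competitive under Assumption 1.*

*(b) Some such instance satisfies Assumption 1, has $\mathrm{OPT}>0$, and allows no online policy to earn more than $\gamma\,\mathrm{OPT}$, even if the policy knows the distribution. For $m=1$, this instance is in the base model.*

*(c) $\gamma>1/(2+\kappa)$.*

*Proof sketch.* We compare (4) with $\gamma$ times the bound in Lemma 1. By Lemma 2, the per-unit difference for product $i$ is at least $\Phi'(v_i)(v_i-v_i^*)-\ell(\kappa-g_i)^+$. Optimality in (CP) makes the weighted sum of the first terms nonnegative. For (b), we add an availability cap to FLLZ's one-period example and choose demand probability $1-v_0$. Section EC.2 gives the complete proof. □

**Corollary 1.** *In the base model, under Assumption 1 and $\max_i r_i\le\rho$, the static and adaptive policies of FLLZ are also $\Gamma(\rho,\kappa)$-competitive.*

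*Proof.* Their static LP maximizes

$$
V(\mathrm{RO})+\sum_{i,k}\big(\sigma-R_i\Pr[\chi_i\ge k]\big)u_{i,k}
$$

over $u_{i,k}\in[0,1]$, subject to total bag capacity and the soft constraints. Their static policy earns this optimum (their Lemma 3), and their adaptive policy earns at least as much (their Theorem 2). The choice $u_{i,k}=cv_i$ is feasible. Its value is the right side of (4), which is the quantity bounded in the proof of Theorem 1(a). □

## 4. Staggered Reservation Policy

We now work in the base model with a known distribution and no price bound.

**Definition 1 (Lateness).** An instance has *lateness at most $\eta$* if, for every $i$,

$$
\sum_{t=1}^T\frac tT\,\mathbb E[\chi_{i,t}-\chi_{i,t-1}]\le\eta\,\mathbb E[\chi_i].
$$

By summation by parts, this is equivalent to

$$
\frac1T\sum_{t=1}^T\mathbb E[\chi_{i,t-1}]\ge(1-\eta)\,\mathbb E[\chi_i].\tag{5}
$$

The condition bounds only the mean time of a sale under RO. It requires no independence across products or periods.

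### 4.1. Planning Withdrawal Dates

Following FLLZ, index the potential sales of product $i$ by positions $k\in[q_i]$. Let

$$
p_{i,k}=\Pr[\chi_i\ge k],\qquad F_{i,k,t}=\Pr[\chi_{i,t-1}\ge k].
$$

Giving position $(i,k)$ the *date* $t$ means requesting one unit for a bag at the start of period $t$, provided that $\chi_{i,t-1}<k$. Let $u_{i,k,t}$ be the probability of this date. We require $u\in\mathcal Q$, the set of nonnegative vectors with

$$
\sum_t u_{i,k,t}\le1\quad\forall i,k,
\qquad
\sum_{i,k}\sum_{\tau\ge t}u_{i,k,\tau}\le(T-t+1)Y\quad\forall t.
$$

The planned bag allocations and regular sales are

$$
\bar z_i(u)=\sum_{k,t}u_{i,k,t}(1-F_{i,k,t}),
\qquad
\bar S_i(u)=q_ip_i-\sum_{k,t}u_{i,k,t}(p_{i,k}-F_{i,k,t}).
$$

The planning problem is

$$
\mathrm{LP}_{\rm stag}=\max_{u\in\mathcal Q}\Big\{\sum_i\big(R_i\bar S_i(u)+\sigma\bar z_i(u)-\kappa q_i\big):\ \sum_i a_{i,j}\bar z_i(u)\le b_j\ \ \forall j\Big\}.
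$$

Allowing only date 1 recovers FLLZ's static LP.

### 4.2. Implementing the Withdrawal Plan

The LP treats positions separately. A retailer cannot do so, because it cannot refuse one customer and then serve the next within a period. Actual sales may therefore consume a unit intended for a later bag, which can violate a signed soft constraint. We correct this by mixing two modes of execution.

**Algorithm 2: Staggered reservation (ST).**

1. Solve $\mathrm{LP}_{\rm stag}$ to obtain $u$. Draw an integral point of $\mathcal Q$ with mean $u$.
2. Give each dated position its own bag slot, in a period no earlier than its date. Each period has $Y$ slots.
3. For each product $i$, independently choose *hold mode* with probability $\lambda_i$, and *release mode* otherwise. Choose $\lambda_i$ so that $\mathbb E[z_i]=\bar z_i(u)$.
   - In hold mode, set aside one unit for each dated position before period 1.
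   - In release mode, at the start of period $t$, consider each position $(i,k)$ with date $t$ and $\chi_{i,t-1}<k$. Set aside one unit for it if free stock remains.
4. Display free stock up to the caps. Offer a bag in a slot exactly when a unit has been set aside for it.

Free stock means units that are neither sold nor set aside.

**Lemma 4 (Implementation without loss).** *ST is well defined and feasible, uses immediate assignment, and satisfies $V(\mathrm{ST})\ge\mathrm{LP}_{\rm stag}$.*

*Proof.* Build a network with a unit-capacity arc from the source to each position, and an arc from each position to each date. Join date $t$ to date $t-1$ with capacity $(T-t+1)Y$, treating date 0 as the sink. Its feasible flows correspond to the points of $\mathcal Q$. Flow integrality therefore gives the lottery in Step 1.

For Step 2, sort the dated positions by decreasing date and fill slots backward from period $T$. A position with date $t$ has rank at most $(T-t+1)Y$, so its slot is in period $t$ or later. All hard constraints follow, and each bag's unit is fixed when the bag is offered.

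Fix a product, a dating, and a demand path. Call a position with date $t$ *active* if $\chi_{i,t-1}<k$. Let $\hat z_i$ count the active positions, and let $\hat S_i$ count the positions $k\le\chi_i$ that are not active. The dating is independent of demand, so

$$
\mathbb E[\hat z_i]=\bar z_i(u),\qquad \mathbb E[\hat S_i]=\bar S_i(u).
$$

Also, $\hat S_i\le\chi_i$ and $\hat S_i+\hat z_i\le q_i$.

We claim that, in either mode,

$$
S_i+z_i\ge\hat S_i+\hat z_i.\tag{6}
$$

If no free stock remains at the end, the left side is $q_i$. Otherwise, stock never limited a sale or a request, so $S_i\ge\chi_i$ and $z_i\ge\hat z_i$. This proves (6).

Hold mode always gives $z_i\ge\hat z_i$, and release mode always gives $z_i\le\hat z_i$. Hence some $\lambda_i\in[0,1]$ gives $\mathbb E[z_i]=\bar z_i(u)$. This choice does not depend on the modes of other products. The soft constraints now hold, and taking expectations in (6) gives $\mathbb E[S_i]\ge\bar S_i(u)$. The profit bound follows from (3). □

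In particular, ST earns at least as much as FLLZ's static policy on every base-model instance. It therefore also has the guarantee of Corollary 1.

### 4.3. Competitive Performance

**Theorem 2 (Lateness-dependent ratios).** *Fix $\kappa\in[0,1]$ and $\eta\in(0,1]$. Consider base-model instances with a known distribution that satisfy Assumption 1 and have lateness at most $\eta$. Let $\gamma_+$ and $\gamma_\pm$ be as in (2).*

*(a) If all $a_{i,j}\ge0$, then ST is $\min\{\gamma_+,(3-\kappa)/4\}$-competitive.*

*(b) If $\eta\ge1/2$, then ST is $\min\{\gamma_\pm,(3-\kappa)/4\}$-competitive for arbitrary signed coefficients.*

*(c) No online policy has a ratio above $\min\{\gamma_+,1/(1+\kappa)\}$, even without soft constraints. With one signed soft constraint, no immediate-assignment policy has a ratio above $\gamma_\pm$.*

We have $\gamma_+\le(3-\kappa)/4$ exactly when $\eta\ge(1+\kappa)/3$. Also, $(3-\kappa)/4=1/(1+\kappa)$ at $\kappa=1$, and $\gamma_+=\gamma_\pm$ at $\kappa=0$. These facts give the optimality claims in Section 1.1.

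*Proof sketch.* We spread the offline shares $v_i^*$ over positions and dates. By (5), withdrawal at a uniformly random date puts at most an $\eta$ fraction of the corresponding expected sales at risk. For (a), each product uses this plan only if it is profitable. For (b), we adjust the plan so that all expected allocations are the same multiple of the offline allocations, which preserves signed constraints. The hard instances put demand only in the first and last periods. Section EC.3 gives the complete proof. □

**Corollary 2 (Exchangeable demand).** *In the base model with a known distribution and under Assumption 1, suppose the $T$ demand vectors are exchangeable across periods. Then the guarantees of Theorem 2(a) and (b) hold with $\eta=(T+1)/(2T)$.*

*Proof.* Fix $i$, and let $A_t=\sum_{\tau\le t}\min\{d_{i,\tau},X_i\}$. Exchangeability gives $\mathbb E[A_t\mid A_T]=(t/T)A_T$. When $A_T>0$, concavity gives $\min\{q_i,A_t\}\ge(A_t/A_T)\chi_i$. Hence $\mathbb E[\chi_{i,t}]\ge(t/T)\mathbb E[\chi_i]$. Summing over $t=0,\dots,T-1$ proves (5). □

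**Remark 1.** FLLZ's policies do not have this guarantee. Take one unit, $X_1=Y=1$, and i.i.d. Bernoulli demand with $g_1$ just below $\sigma$. Their static policy bags the unit in period 1 and earns 1. So does their adaptive policy with its balanced schedule. As $r_1\to\infty$ and $g_1\uparrow\sigma$, the offline profit tends to $2+\kappa$.

## 5. Conclusion and Future Directions

Under productwise profitability, a price bound raises the optimal ratio from $1/(2+\kappa)$ to $\Gamma(\rho,\kappa)$. This ratio needs no demand information and survives arbitrary per-bag requirements. In the base model with a known distribution, a lateness bound below one also improves the ratio, even at unbounded prices.

We have not determined the optimal lateness-dependent ratio for all parameters. With nonnegative coefficients, a gap remains when $\eta<(1+\kappa)/3$ and $\kappa<1$. With signed coefficients, deferred assignment may improve on $\gamma_\pm$. We also do not claim that Corollary 2 is optimal among exchangeable distributions.

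## References

Michael O. Ball and Maurice Queyranne. Toward robust revenue management: Competitive analysis of online booking. *Operations Research*, 57(4):950–963, 2009.

Yiding Feng, Chui Shan Lee, Guodong Lyu, and Huan Zheng (FLLZ). Selling surplus foods through surprise bags: Online inventory routing across dual channels. Manuscript.

Yiding Feng and Rad Niazadeh. Batching and optimal multi-stage bipartite allocations. arXiv:2211.16581, 2022.

Yiding Feng, Rad Niazadeh, and Amin Saberi. Two-stage stochastic matching and pricing with applications to ride hailing. arXiv:2210.11648, 2022.

Rajiv Gandhi, Samir Khuller, Srinivasan Parthasarathy, and Aravind Srinivasan. Dependent rounding and its applications to approximation algorithms. *Journal of the ACM*, 53(3):324–360, 2006.

Dawsen Hwang, Patrick Jaillet, and Vahideh Manshadi. Online resource allocation under partially predictable demand. arXiv:1810.00447, 2018.

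Yingjie Lan, Huina Gao, Michael O. Ball, and Itir Karaesmen. Revenue management with limited demand information. *Management Science*, 54(9):1594–1609, 2008.

Will Ma and David Simchi-Levi. Algorithms for online matching, assortment, and pricing with tight weight-dependent competitive ratios. arXiv:1905.04770, 2019.

## EC.1. Further Related Work

**Surprise bags.** The model, the unit indexing, and the idea of implementing a planning LP without loss come from FLLZ. Their multi-unit analysis bounds the policy below by two plans: selling no bags and maximizing bag volume. Randomizing between those plans would already give a demand-free ratio of $1/(2+\kappa)$, although they do not state this. Our program (CP) reaches the larger ratio (1).

**Booking with limited information.** Ball and Queyranne [2009] and Lan et al. [2008] derive robust booking limits for one resource. Ma and Simchi-Levi [2019] obtain price-dependent ratios for multiple items. Hwang et al. [2018] improve two-fare guarantees when part of the demand arrives in random order. Our setting adds a waste cost and composition constraints that link products.

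**Regularized allocation.** Feng, Niazadeh, and Saberi [2022] use convex programs to obtain the optimal ratio $3/4$ for two-stage matching without knowing the second stage. The same constant is the limit of (1) at $\kappa=0$ as $\rho\downarrow1$. Our penalty and scaling factor $c$ account for unequal rewards and waste.

## EC.2. Proofs for Section 3

### EC.2.1. Proof of Lemma 2

Using $R-\sigma=\rho-1$ and $c-\gamma=c+\ell-1$, we expand

$$
G(v)=cRv^2-Bv+\ell\rho,
\qquad B=(\rho-1)(c+\ell)+\sigma.
$$

It suffices to check that $B=2cRv_0$ and $\ell\rho=cRv_0^2$.

*Low-price regime.* Here $c=1$ and $\ell=R/(1+\sqrt\rho)^2\in(0,1)$. Thus $\ell\rho=Rv_0^2$, and

$$
B=R+R\,\frac{\sqrt\rho-1}{\sqrt\rho+1}=2Rv_0.
$$

*High-price regime.* Let $D=(2+\kappa)\rho-1=R+\sigma(\rho-1)$. Then $\gamma=R/D$ and $\ell=\sigma(\rho-1)/D$, and both lie in $(0,1)$. The definition of $c$ gives $B=2c(\rho-1)=2cRv_0$. Since $(\rho-1)^2+D=\rho R$,

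$$
c=\frac{\sigma\rho R}{(\rho-1)D},
$$

so $cRv_0^2=\ell\rho$. Moreover,

$$
1-c=\frac RD-\frac\sigma{\rho-1}=\frac{(\rho-1)^2-\sigma^2\rho}{D(\rho-1)}>0.
$$

Finally, in either regime, evaluate $G$ at $v=1-\kappa/R>0$. Its definition gives $G(v)=v(c-\gamma\sigma)$, and the square identity gives $G(v)\ge0$. Hence $c\ge\gamma\sigma$. □

### EC.2.2. Proof of Theorem 1

**Part (a).** Let $v$ solve (CP), and take $v^*$ from Lemma 1. Put $\xi_i=R_i\min\{p_i,1-v_i^*\}$, so that $\xi_i\le g_i$ and $\xi_i\le R(1-v_i^*)$. The right side of (4), minus $\gamma\,\mathrm{OPT}$, is at least $\sum_i q_i\Delta_i$, where

$$
\Delta_i=g_i(1-cv_i)-\gamma\xi_i+\sigma cv_i-\gamma\sigma v_i^*-\ell\kappa.
$$

We show that

$$
\Delta_i+\ell(\kappa-g_i)^+\ge\Phi'(v_i)(v_i-v_i^*).\tag{EC.1}
$$

Drop the index $i$. If $cv\le\ell$, then

$$
g(1-cv)-\gamma\xi\ge g(\ell-cv)\ge\kappa(\ell-cv)-\ell(\kappa-g)^+.
$$

The left side of (EC.1) is therefore at least $cv-\gamma\sigma v^*$. Since $c\ge\gamma\sigma$, this is at least $\gamma\sigma(v-v^*)=\Phi'(v)(v-v^*)$.

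If $cv>\ell$, then, because $cv\le1$,

$$
g(1-cv)-\gamma\xi\ge-\xi(cv-\ell)\ge-R(1-v^*)(cv-\ell).
$$

Writing $1-v^*=(1-v)+(v-v^*)$ gives $\Delta\ge G(v)+\Phi'(v)(v-v^*)$. Lemma 2 gives $G(v)\ge0$, which proves (EC.1).

Since $v$ maximizes a differentiable function over the convex set $\mathcal P$, and $v^*\in\mathcal P$,

$$
\sum_i q_i\Phi'(v_i)(v_i-v_i^*)\ge0.
$$

Multiplying (EC.1) by $q_i$ and summing proves (a).

**Part (b).** Take $N=T=Y=1$, $q_1=X_1=m$, $r_1=\rho$, and $\mathcal Z=\{0,m\}$. Demand is $m$ with probability $p=1-v_0\in(0,1)$, and zero otherwise. Impose $\mathbb E[z_1]\le m(1-p)$.

Let $g=Rp$. In the high-price regime, $g=\sigma$. In the low-price regime, $g=R/(1+\sqrt\rho)$. There $g\ge\kappa$ because $\sqrt\rho\ge\kappa$, and $g\le\sigma$ by the regime condition. So $\kappa\le g\le\sigma$ in both regimes, and Assumption 1 holds.

An offline policy can offer the bag exactly when demand is zero. Per unit, it earns

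$$
A=g+\sigma(1-p)-\kappa=1+p(\rho-1)>0.
$$

An online policy offers the bag with some probability $u\le1-p$, independently of demand. When it does, it can make no regular sale. Per unit, it earns at most

$$
g(1-u)+\sigma u-\kappa\le A-Rp(1-p).
$$

In the low-price regime, $A=\sqrt\rho$ and $Rp(1-p)=\ell\sqrt\rho$. In the high-price regime, $A=D/R$ and $Rp(1-p)=\sigma(\rho-1)/R=\ell A$. In both, the online profit is at most $\gamma mA\le\gamma\,\mathrm{OPT}$.

**Part (c).** In the high-price regime, $(2+\kappa)R-D=\sigma^2>0$. In the low-price regime, the inequality $\rho\le1+\sigma\sqrt\rho$ gives

$$
(2+\kappa)(1+2\sqrt\rho-\kappa)-(1+\sqrt\rho)^2\ge\sigma(\sqrt\rho-\kappa)>0.\qquad\square
$$

## EC.3. Proofs for Section 4

By Lemma 4, parts (a) and (b) of Theorem 2 follow from suitable feasible solutions of $\mathrm{LP}_{\rm stag}$. In each part, $\gamma$ denotes the claimed ratio and $\ell=1-\gamma$. Thus $\ell\ge\sigma/4$. We take $v^*$ from Lemma 1, so $\sum_i q_iv_i^*\le TY$, and we write $\bar p=1-p$.

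**Lemma EC.1.** *Suppose lateness is at most $\eta$. Let $\beta_i\in[0,v_i^*]$ and $f_i\in[0,1-\eta]$ for each $i$. There is $u\in\mathcal Q$ with*

$$
\bar z_i(u)=q_i\beta_i(1-p_if_i),
\qquad
\bar S_i(u)=q_ip_i\big(1-\beta_i(1-f_i)\big).
$$

*Proof.* By (5), $\bar F_i:=\sum_{k,t}F_{i,k,t}/(Tq_i)\ge(1-\eta)p_i$. Choose $\theta_i\in[0,1]$ with $\theta_i\bar F_i=p_if_i$, and set

$$
u_{i,k,t}=\beta_i\Big(\frac{\theta_i}{T}+(1-\theta_i)\mathbf 1\{t=1\}\Big).
$$

Each position has mass $\beta_i\le1$, and the total mass is at most $TY$. For $t\ge2$, dates $t,\dots,T$ carry at most a $(T-t+1)/T$ fraction of the total. Hence $u\in\mathcal Q$. The two formulas follow from $F_{i,k,1}=0$ and $\sum_k p_{i,k}=q_ip_i$. □

### EC.3.1. Proof of Theorem 2(a)

Here $\ell\ge1-\gamma_+=\sigma\eta/(\sigma+\eta)$. Fix a product and drop its index. Set

$$
v=\min\{v^*,\bar p\},\qquad e=g-\sigma p\ge0,\qquad J=\sigma\bar p-\eta e.
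$$

Since $R_i>\sigma$, this product's per-unit term in Lemma 1 is at most $g-\kappa+\sigma v$.

Apply Lemma EC.1 with $f=1-\eta$, taking $\beta=v$ if $J>0$ and $\beta=0$ otherwise. Then $\bar z_i\le q_iv_i^*$, so all soft constraints with nonnegative coefficients hold. The per-unit LP value is $g-\kappa+vJ^+$. It remains to prove

$$
\ell(g-\kappa)+v(J^+-\gamma\sigma)\ge0.
$$

The left side is affine in $v\in[0,\bar p]$ and is nonnegative at $v=0$. Using $g-\kappa=e+1-\sigma\bar p$, its value at $v=\bar p$ is

$$
K(e)=\ell(e+1)-\bar p\min\{\sigma,\ \sigma p+\eta e\}.
$$

Let $e_0=\sigma\bar p/\eta$. The function $K$ is affine on $[0,e_0]$ and increasing afterward. At the two endpoints,

$$
K(0)=\ell-\sigma p\bar p\ge0,
\qquad
K(e_0)\ge\bar p\Big(\frac{\ell(\sigma+\eta)}{\eta}-\sigma\Big)\ge0.
$$

Hence $K(e)\ge0$ for all $e\ge0$. Summing over products proves (a). □

### EC.3.2. Proof of Theorem 2(b)

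**Construction.** Put $c=(1+\kappa\eta)\gamma_\pm$. Then $c\ge\gamma$ and $c\eta=1-\gamma_\pm\le\ell$. Also $c\le6/7$, because $\eta\ge1/2$ and $\kappa\le1$ give

$$
\frac1c=\eta+\frac1{1+\kappa\eta}\ge\eta+\frac1{1+\eta}\ge\frac76.
$$

For $p\in[0,1]$, define $f$, $\alpha=c/(1-pf)$, and $\mu=\alpha(1-f)$ in two cases.

- **Case I: $p(1-\eta)\le1-c$.** Set $f=1-\eta$. Then $\alpha\le1$ and $\mu=c\eta/(1-p(1-\eta))$.
- **Case II: $p(1-\eta)>1-c$.** Set $f=(1-c)/p<1-\eta$. Then $\alpha=1$ and $\mu=1-(1-c)/p$.

The function $\mu(p)$ is continuous and nondecreasing. Since $1-f\le1-pf$, it is at most $c$.

Apply Lemma EC.1 with $f_i=f(p_i)$ and $\beta_i=\alpha(p_i)v_i^*$. This gives $\bar z_i=cq_iv_i^*$ for every product. The soft constraints hold because $cv^*\in\mathcal P$.

**Reduction to one inequality.** Fix a product. Its per-unit LP value, minus $\gamma$ times its per-unit term in Lemma 1, is $\Delta(v_i^*)$, where

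$$
\Delta(v)=g(1-v\mu)+c\sigma v-\kappa-\gamma\big(R_i\min\{p,1-v\}+\sigma v-\kappa\big).
$$

This function is affine on $[0,\bar p]$ and on $[\bar p,1]$. Using $g\ge\kappa$ and $\mu\le c$,

$$
\Delta(0)=\ell(g-\kappa)\ge0,
\qquad
\Delta(1)\ge\kappa(1-c)+c\sigma-\kappa-\gamma=c-\gamma\ge0.
$$

It remains to show that $\Delta(\bar p)$, which equals

$$
H(p,g):=\ell(g-\kappa)+\bar p\big((c-\gamma)\sigma-g\mu(p)\big),
$$

is nonnegative whenever $g\ge\max\{\kappa,\sigma p\}$.

**Step 1: $H$ is nondecreasing in $g$.** We show that $\bar p\mu\le c\eta$, which suffices because $c\eta\le\ell$. In Case I, this follows from $\bar p\le1-p(1-\eta)$. In Case II,

$$
\bar p\mu=\frac{\bar p(c-\bar p)}{1-\bar p}\le\frac c2\le c\eta.
$$

The first inequality is equivalent to $2\bar p^2-3c\bar p+c\ge0$. This holds because the discriminant $9c^2-8c$ is negative. We may therefore take $g=\max\{\kappa,\sigma p\}$.

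**Step 2: $p\ge\kappa/\sigma$.** Now $g=\sigma p$ and $\bar p\le1/\sigma$. Since $c-p\mu=\alpha\bar p$,

$$
H(p,\sigma p)=\ell-\sigma\bar p(1-\alpha\bar p).
$$

In Case II, this is at least $\ell-\sigma/4\ge0$. In Case I, it equals $\ell-\sigma h(\bar p)$, where

$$
h(y)=y-\frac{cy^2}{\eta+(1-\eta)y}.
$$

The function $h$ is concave on $[0,1]$. Since $\eta\ge1/2$,

$$
h'(1/\sigma)=1-\gamma_\pm\frac{1+\eta+2\kappa\eta}{1+\kappa\eta}
=\frac{\gamma_\pm\kappa\eta\,(2\eta+\kappa\eta^2-1)}{1+\kappa\eta}\ge0.
$$

Consequently, $\sigma h(\bar p)\le\sigma h(1/\sigma)=1-\gamma_\pm\le\ell$.

**Step 3: $p<\kappa/\sigma$.** Now $g=\kappa$, and

$$
H(p,\kappa)=\bar p\big((c-\gamma)\sigma-\kappa\mu(p)\big).
$$

The second factor is nonnegative at $p=\kappa/\sigma<1$ by Step 2. As $\mu$ is nondecreasing, it is nonnegative for smaller $p$ as well.

Thus $\Delta\ge0$ on $[0,1]$. Summing over products proves (b). □

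### EC.3.3. Proof of Theorem 2(c)

Both constructions use the following consequence of (3):

$$
V(\Pi)-V(\mathrm{RO})=\sum_i\big(\sigma\mathbb E[z_i]-R_i\mathbb E[\chi_i-S_i]\big).\tag{EC.2}
$$

**The bounds $\gamma_+$ and $\gamma_\pm$.** Fix an integer $T>1/\eta$, a small $\delta>0$, and an integer $n\ge0$. Put $\eta'=(T\eta-1)/(T-1)$. Product 1 has one unit. Product 2 has $n$ units and is omitted if $n=0$. Let $X_i=q_i$ and $Y=n+1$.

The products have independent demands. With probability $p_i$, product $i$ receives a single demand for all its units, and otherwise it receives none. Given that it occurs, this demand arrives in period $T$ with probability $\eta'$ and in period 1 otherwise. The lateness bound holds because $\eta'+(1-\eta')/T=\eta$.

Conditional on any history before period-$T$ demand, the probability that product $i$ is demanded during the horizon is at least

$$
\pi_i=\frac{p_i\eta'}{1-p_i+p_i\eta'}\le p_i.
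$$

When it is demanded, $\chi_i-S_i\ge z_i$. Hence, if $z_i$ is fixed before period-$T$ demand,

$$
\mathbb E[\chi_i-S_i]\ge\pi_i\mathbb E[z_i].\tag{EC.3}
$$

This applies to every immediate-assignment policy. When $n=0$, it applies to every online policy, since then $z_1=\sum_t y_t$.

Choose

$$
R_2=\sigma+\delta,\qquad p_2=\kappa/R_2,\qquad Z=n(1-p_2),\qquad J=\sigma-R_2\pi_2,
$$

$$
p_1=\delta,\qquad R_1=\frac1{\pi_1}\Big(\sigma+\frac{JZ}{1-\delta}\Big).
$$

For small $\delta$, we have $J>0$. Both prices exceed 1, and $g_1\ge\sigma$ and $g_2=\kappa$, so Assumption 1 holds. If $n>0$, impose the soft constraint

$$
\mathbb E[z_2]-\frac{Z}{1-\delta}\,\mathbb E[z_1]\le0.
$$

By (EC.2) and (EC.3), the policies in question satisfy

$$
V(\Pi)-V(\mathrm{RO})\le J\Big(\mathbb E[z_2]-\frac Z{1-\delta}\mathbb E[z_1]\Big)\le0.
$$

An offline policy can serve all demand and bag every undemanded unit. This meets the constraint with equality, so $\mathrm{OPT}\ge V(\mathrm{RO})+\sigma(1-\delta+Z)$.

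Let $\delta\to0$ and $T\to\infty$. Then $Z\to n/\sigma$, $J\to\sigma/(1+\kappa\eta)$, and

$$
V(\mathrm{RO})=R_1\delta-\kappa\ \longrightarrow\ A_n:=\frac1\eta\Big(\sigma+\frac n{1+\kappa\eta}\Big)-\kappa.
$$

The competitive ratio is therefore at most $A_n/(A_n+\sigma+n)$. At $n=0$, this equals $\gamma_+$. As $n\to\infty$, it tends to $\gamma_\pm$.

**The bound $1/(1+\kappa)$.** This is trivial for $\kappa=0$, so assume $\kappa>0$. Take $T\ge2/\eta$, $Y=1$, and no soft constraints. There are $N$ products, each with $q_i=X_i=T^2$ and $R_i=\sigma/(1-\delta)$.

The day is *busy* with probability

$$
\pi=\frac{\kappa(1-\delta)}{\sigma(1-\delta/T)},
$$

and otherwise has no demand. On a busy day, each product has demand $T^2-T$ in period 1. Independently across products, it also has demand $T$ in period $T$ with probability $1-\delta$. All other demands are zero.

Then $g_i=\kappa$, so Assumption 1 holds and $V(\mathrm{RO})=0$. At most a $1/T$ fraction of expected sales occurs after period 1, so lateness is at most $2/T\le\eta$.

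Whenever some product has no period-$T$ demand, an offline policy can serve all demand and fill $T$ bags. Thus

$$
\mathrm{OPT}\ge\sigma T\big(1-(1-\delta)^N\big).
$$

Now consider an online policy on a busy day, and condition on its history and period-$T$ decisions. Let $B$ be its total number of bags. Let $W_i$ be the physical stock of product $i$ that would remain if $d_{i,T}=T$. With positive probability this demand occurs for every product, so feasibility requires $\sum_i W_i\ge B$.

When $d_{i,T}=T$, we have $\chi_i-S_i=W_i$. The conditional expected gain over RO is therefore at most

$$
\sigma B-\frac{\sigma}{1-\delta}(1-\delta)\sum_i W_i\le0.
$$

On a day without demand, the gain is at most $\sigma T$. Hence $V(\Pi)\le(1-\pi)\sigma T$. Letting $N\to\infty$ and then $\delta\to0$ bounds the ratio by $1-\kappa/\sigma=1/(1+\kappa)$. □
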